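# The critical screening size of the sparsity-restricted pseudo-score estimator in the additive hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A marginal screening procedure can only gain important features when its screening size $k$ is enlarged. We show that joint screening by the sparsity-restricted pseudo-score estimator can lose all of them, even when the signal is fixed, the unimportant features are independent Gaussian noise and $k=o(n)$. The estimator first becomes inconsistent, with an explicit inflated limit, when $k\log(p/k)$ is of order $n$. If $\log p=n^m$ with $0<m<1$, the important features disappear when $k$ is of order $n\log n/\log p$. For $m>1/3$ the critical size is $(1-m)n\log n/(2\log p)$, and we determine the critical window. For the customary sizes $k\asymp n/\log n$, sure screening already breaks down when $\log p$ is a large multiple of $(\log n)^2$, and its probability has a nondegenerate limit governed by the earliest failures.

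**Keywords** Additive hazards model · Joint feature screening · Phase transition · Screening size · Sure screening property

## 1 Introduction

Survival studies often record far more features $p$ than subjects $n$, and the analysis then starts by reducing the features to a list of size $k$. Fan and Lv (2008) called such a reduction sure if the list contains every important feature with probability tending to one, and they suggested taking $k$ of order $n/\log n$. For censored data, Gorst-Rasmussen and Scheike (2013) developed the marginal procedure FAST from the pseudo-score of Lin and Ying (1994).

Marginal procedures overlook features that matter only in combination. Xu and Chen (2014) therefore maximized a likelihood over all $k$-sparse coefficient vectors. Chen et al. (2019) brought this idea to the additive hazards model

$$\lambda(t\mid Z)=\lambda_0(t)+Z^T\beta^*, \tag{1}$$

through sparsity-restricted pseudo-score estimator-based screening (SPES). Penalized estimators for (1) were studied by Lin and Lv (2013) and, with an $L_0$ penalty, by Zheng et al. (2022).

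The guarantees known to us do not reach the sizes in use. The conditions of Chen et al. (2019) imply $k\log p=o(n^{1/2})$, while their numerical work takes $k=[n/(5\log n)]$. For best subsets in linear regression, Xiong (2014) requires $k\log p=o(n)$, and the margin condition of Guo et al. (2020) forces $k\log p=O(n)$ when the signal is fixed. The usual argument for a generous $k$ is that a longer list is more likely to contain the important features. But best subsets are not nested, so this argument needs checking.

In this paper, we ask how large $k$ can be before SPES stops screening, and we answer the question for independent Gaussian noise features. Estimation fails once $k\log(p/k)$ is of order $n$. Screening survives for a further logarithmic factor, and then it fails completely. In particular, if $k=[n/(5\log n)]$ and $\log p=n^m$ with any $0<m<1$, the exact estimator selects no important feature with probability tending to one.

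Our analysis draws on several earlier ideas. Inflation by overfitting is known for the Cox and logistic models without selection (Coolen et al. 2017; Sur and Candès 2019). Dereziński et al. (2020) showed that projecting out one random subspace acts on average like ridge regularization; we need a counterpart for the best of exponentially many subspaces. Second moment arguments for sparse Gaussian approximation appear in Venkataramanan and Tatikonda (2017), who count only well-behaved solutions as we do, and in Gamarnik and Zadik (2022). Those works treat an unweighted loss with prescribed nonzero coefficients. Here the loss is weighted, the coefficients are free, and the optimum must be located accurately enough to detect the exchange of one feature out of $k$.

Section 2 states the results, Sect. 3 applies them to particular screening sizes, and Sect. 4 discusses their scope. The proofs are in the Appendix.

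## 2 Methodology

### 2.1 The estimator and its limit

We observe $n$ independent copies of $(X,\delta,Z)$, where $X=T\wedge C$, $\delta=\mathbf 1(T\le C)$ and $T$ follows (1). Let $N_i$ and $Y_i$ be the counting and at-risk processes, and let $\bar Z(t)$ be the mean of the $Z_i$ at risk. Put

$$b_n=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_i-\bar Z(t)\}\,dN_i(t),\qquad V_n=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_i-\bar Z(t)\}^{\otimes2}Y_i(t)\,dt.$$

The estimator $\hat\beta$ is any maximizer of $L_n(\beta)=b_n^T\beta-\beta^TV_n\beta/2$ subject to $\|\beta\|_0\le k$, and $\hat M$ is its support. Chen et al. (2019) also mention an unspecified compact parameter set. Their algorithm does not enforce it, and neither do we.

Let $M_0=\{1,\ldots,q\}$, $q\ge1$, be the support of $\beta^*$. Write $W=Z_{M_0}$ and $\alpha^*=\beta^*_{M_0}$.

**Assumption 1** (i) The number $q$ and the law of $(W,T,C)$ do not depend on $n$, and $T$ and $C$ are independent given $W$; (ii) $E\|W\|^3<\infty$ and $\Sigma=\operatorname{cov}(W)$ is positive definite; (iii) $\lambda_0$ is bounded on $[0,\tau]$ and continuous at zero; (iv) $0<C\le\tau$ and $\operatorname{pr}(C\le t)=O(t)$ as $t\to0$.

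**Assumption 2** $Z_{q+1},\ldots,Z_p$ are independent $N(0,1)$ variables, independent of $(W,T,C)$.

**Assumption 3** $p\ge n$, $\log p=o(n)$, $k\to\infty$ and $k=o(n)$.

Assumptions 1 and 2 cover Example 1 of Chen et al. (2019), the easiest of their simulation designs. The failures below are therefore caused neither by vanishing signals nor by correlated noise. Define

$$\kappa_n=\frac{k\log(p/k)}n,\qquad \bar\lambda=\lambda_0(0)+E(W)^T\alpha^*,\qquad K(t)=\operatorname{pr}(X\ge t)\operatorname{cov}(W\mid X\ge t).$$

Since hazards are nonnegative and $W^T\alpha^*$ is not constant, $\bar\lambda>0$.

**Theorem 1** *Under Assumptions 1–3, suppose that $\kappa_n\to\kappa\in[0,\infty)$. Let $\epsilon_\kappa\in(0,\infty]$ solve $E\log(1+X/\epsilon_\kappa)=2\kappa$, and put $r(t)=(1+t/\epsilon_\kappa)^{-1}$. Then, in probability,*

$$\hat\beta_{M_0}\to\alpha(\kappa)=\Big\{\int_0^\tau r(t)^2K(t)\,dt\Big\}^{-1}\Big\{\int_0^\tau r(t)K(t)\,dt\Big\}\alpha^*.$$

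For $\kappa>0$ we have $r^2<r$ on $(0,\tau]$, so every eigenvalue of the matrix multiplying $\alpha^*$ exceeds one. In this regime, $\hat\beta_{M_0}$ is thus consistent if and only if $\kappa=0$.

Screening is more robust. The function $\alpha(\kappa)$ is analytic on $(0,\infty)$, tends to $\alpha^*$ as $\kappa\to0$, and is asymptotic to $2\kappa\alpha^*$ as $\kappa\to\infty$. Hence its coordinates are nonzero, and SPES is sure, for all but at most finitely many $\kappa$.

### 2.2 The critical screening size

We now let $\kappa_n\to\infty$. For $J\subset M_0$, let

$$\sigma_J^2=(\Sigma\alpha^*)_J^T\Sigma_{JJ}^{-1}(\Sigma\alpha^*)_J$$

be the variance of $W^T\alpha^*$ explained linearly by $W_J$, with $\sigma_\emptyset^2=0$. Denote by $\mathrm{TP}(\theta)$ the size of a smallest maximizer of

$$\theta\sigma_J^2-|J|,\qquad J\subset M_0.$$

Because $\sigma_J^2<\sigma_{M_0}^2$ for $J\ne M_0$, this is a step function increasing from $\mathrm{TP}(0)=0$ to $\mathrm{TP}(\infty)=q$.

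**Theorem 2** *Under Assumptions 1–3, suppose that $\kappa_n\to\infty$ and $\log p/\log n\to\infty$. Fix $\eta>0$.*

*(i) If $\kappa_n\le(1/6-\eta)\log k$, then $\operatorname{pr}(M_0\subset\hat M)\to1$.*

*(ii) If $\kappa_n\ge(1+\eta)\log k$ and $\log p/(\log n)^2\to c\in[0,\infty]$, then, in distribution,*

$$|\hat M\cap M_0|\to\mathrm{TP}\Big(\frac{\chi_1^2}{\pi c\bar\lambda^2}\Big).$$

*In particular, SPES is sure if $c=0$, whereas $\operatorname{pr}(\hat M\cap M_0=\emptyset)\to1$ if $c=\infty$.*

In higher dimensions, both constants $1/6$ and $1$ can be replaced by $1/2$, and the transition can be described completely.

**Theorem 3** *Under Assumptions 1–3, suppose that $\kappa_n\to\infty$ and $\log p=n^{m+o(1)}$ with $1/3<m<1$. If*

$$\theta_n=\frac{2\exp(E\log X)}{\bar\lambda}\,k\kappa_ne^{-2\kappa_n}\to\theta\in[0,\infty]$$

*and $\mathrm{TP}$ is continuous at $\theta$, then $\operatorname{pr}\{|\hat M\cap M_0|=\mathrm{TP}(\theta)\}\to1$.*

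The three theorems share one mechanism. After a rotation, $L_n$ is a least squares criterion with weights $X_i$ and responses essentially $\delta_i/X_i$. Optimizing over the noise features multiplies the weights by $\epsilon/(X_i+\epsilon)$, where $\epsilon$ decreases roughly like $e^{-2\kappa_n}$. The weights then no longer damp the very large responses of the earliest failures, which eventually swamp the signal.

## 3 Examples

**Example 1** Let $\log p=n^{m+o(1)}$ with $1/3<m<1$, and put

$$k^*=\frac{(1-m)\,n\log n}{2\log p}.$$

By Theorem 3, with probability tending to one SPES keeps every important feature if $n/\log p\ll k\le(1-\eta)k^*$, and keeps none if $(1+\eta)k^*\le k=o(n)$. All of them are lost within a window of width $O(n/\log p)$. For $0<m\le1/3$, Theorem 2 places the transition between $k^*/3$ and $2k^*$.

**Example 2** Let $k=[n/(5\log n)]$. If $p=n^a$ with $a>1$, then $\kappa=(a-1)/5$ and the estimator is inconsistent. If $\log p/\log n\to\infty$ and $\log p/(\log n)^2\to c$, then $\kappa_n/\log k\to c/5$. Thus SPES is sure for $c<5/6$ and loses every important feature for $c=\infty$. For $5<c<\infty$ and $\Sigma$ the identity,

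$$\operatorname{pr}(M_0\subset\hat M)\to2\Phi\Big(-\frac{\bar\lambda\sqrt{\pi c}}{\min_{j\in M_0}|\beta_j^*|}\Big),$$

where $\Phi$ is the standard normal distribution function.

FAST, which ranks the $|b_{n,j}|$, has no such transition. Its noise statistics are conditionally centered normal with variance at most $1/n$, while $b_{n,M_0}\to(\int K)\alpha^*$. If this limit has no zero coordinate, FAST is sure for every $k\ge q$.

For the coefficients $(3,3,-3,-3)$ of their first example, Table 6 of Chen et al. (2019) reports SPES biases $(0.208,0.168,-0.159,-0.226)$. All four point away from zero, in agreement with Theorem 1. They come from an approximate solver at $n=400$, so we compare only the signs.

## 4 Discussion

In this paper, we showed that the screening size of SPES must be tied to the dimension. A choice with $k\log(p/k)=o(n)$ gives both sure screening and consistent estimation of the important coefficients. A choice of order $n/\log n$ loses every important feature once $\log p\gg(\log n)^2$.

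The results concern the exact maximizer under independent Gaussian noise. They do not describe a hard-thresholding iteration that stops at a local solution. We have also not determined the exact critical constant for $m\le1/3$, where the error term in Lemma 5 is too large.

## Appendix: Proofs of the theorems

Write $p'=p-q$ and $L=\log p$. Relabel the subjects so that $X_1\le\cdots\le X_n$; failure times are almost surely untied. For $l<n$, define the Helmert contrasts and responses

$$e_l=\Big(\frac{n-l}{n-l+1}\Big)^{1/2},\qquad \tilde Z_l=\frac1{e_l}\Big(Z_l-\frac1{n-l+1}\sum_{i\ge l}Z_i\Big),\qquad y_l=\frac{\delta_le_l}{X_l}.$$

The contrasts are orthonormal, and those with $X_l\ge t$ span all contrasts of the risk set at $t$. Hence $nV_n=\sum_lX_l\tilde Z_l^{\otimes2}$ and $nb_n=\sum_lX_ly_l\tilde Z_l$. Let $(\mathbf W,G)$ be the matrix with rows $\tilde Z_l^T$, and put $\|u\|_X^2=\sum_lX_lu_l^2$. Then

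$$2nL_n(\alpha,\gamma)=\|y\|_X^2-\|y-\mathbf W\alpha-G\gamma\|_X^2. \tag{2}$$

The matrix $G$ is standard Gaussian and independent of $\mathcal D=\{(W_i,T_i,C_i)\}$.

Let $K_n(t)=n^{-1}\sum_iY_i(t)\{W_i-\bar W(t)\}^{\otimes2}$ and $B_n(t)=n^{-1}\sum_i\int_0^t(W_i-\bar W)\,dN_i$. Define

$$R(\epsilon,u)=\sum_{l<n}\frac{\epsilon X_l}{X_l+\epsilon}u_l^2,\qquad D_n(\epsilon)=\frac{\partial R(\epsilon,y)}{\partial\epsilon}=\sum_{l<n}\frac{\delta_le_l^2}{(X_l+\epsilon)^2}.$$

Expanding the square gives

$$R(\epsilon,y-\mathbf W\alpha)=R(\epsilon,y)-n\epsilon\{2\alpha^Ta_n(\epsilon)-\alpha^TA_n(\epsilon)\alpha\}, \tag{3}$$

where $a_n(\epsilon)=\int(t+\epsilon)^{-1}dB_n(t)$ and $A_n(\epsilon)=\int\epsilon(t+\epsilon)^{-2}K_n(t)\,dt$.

**Lemma 1** *Let $\epsilon>0$ be random with $\epsilon=o_p(1)$, and put $\Lambda=-\log(\epsilon+1/n)$. Then*

$$A_n(\epsilon)=\Sigma+o_p(1),\qquad a_n(\epsilon)/\Lambda=\Sigma\alpha^*+o_p(1),\qquad n/D_n(\epsilon)=O_p(\epsilon+1/n).$$

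*If $n\epsilon\to\infty$ in probability, then $\epsilon D_n(\epsilon)/n=\bar\lambda+o_p(1)$. If $n\epsilon=o_p(1)$, then $D_n(\epsilon)/n^2\to\pi\bar\lambda^2/(2\chi_1^2)$ in distribution.*

*Proof* The function $K_n$ is nonincreasing and converges pointwise to $K$, and $K(0+)=\Sigma$. This gives the first claim.

The process $B_n(t)-\int_0^tK_n(s)\alpha^*ds$ is a martingale with second moment $O(t/n)$, because $E\|W\|^3<\infty$. By Doob's inequality on dyadic intervals, the supremum over $t\ge M/n$ of its norm divided by $t$ is $O(M^{-1/2})$ in $L^2$, for every $M>0$. Also, $B_n$ vanishes before $X_1$, and $1/(nX_1)=O_p(1)$. Thus $\sup_t\|B_n(t)\|/t=O_p(1)$, and $B_n(t)/t\to\Sigma\alpha^*$ in probability, uniformly on $[M_n/n,1/M_n]$, whenever $M_n\to\infty$. The same holds for $\bar N=n^{-1}\sum_iN_i$, with limit $\bar\lambda$.

Insert these bounds, with $M_n$ diverging slowly enough, into

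$$a_n(\epsilon)=\int_0^\infty\frac{B_n(t)}{(t+\epsilon)^2}dt,\qquad \sum_l\frac{\delta_l}{(X_l+\epsilon)^2}=2n\int_0^\infty\frac{\bar N(t)}{(t+\epsilon)^3}dt.$$

This gives the claim for $a_n$, and the claim for $D_n$ when $n\epsilon\to\infty$. The factors $e_l^2$ are immaterial: they are $1-O(1/n)$ for $l\le n/2$, and the remaining terms total $O_p(n)$. The general bound follows from $D_n(\epsilon)\ge D_n(\epsilon+M_n/n)$, since $M_n$ may diverge arbitrarily slowly.

Finally, $n\epsilon=o_p(1)$ implies $\epsilon/X_1=o_p(1)$. Since $\operatorname{pr}(\delta/X^2>z)\sim\bar\lambda z^{-1/2}$, the Laplace transform of $n^{-2}\sum_l\delta_l/X_l^2$ tends to $\exp(-\bar\lambda\sqrt{\pi t})$. This is the transform of the stated limit. □

Since $\|y\|_X^2/n\to\infty$, while $b_{n,M_0}$ converges and $\int K$ is positive definite, $(y,\mathbf W)$ has full column rank with probability tending to one. We work on this event. Lemmas 2–5 are conditional on $\mathcal D$. We use there the almost sure facts that $X_1\ge n^{-3}$ eventually, that the empirical law of the $X_l$ converges, and that $n^{-1}\sum_l\log X_l\to E\log X$.

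Call $x=(x_1\le\cdots\le x_N)$ *$j$-close* if $N=n-1-j$ and $X_l\le x_l\le X_{l+j}$ for all $l$. For $v=(v_0,\ldots,v_N)$, put

$$\|v\|_x^2=\sum_{l\ge1}x_lv_l^2,\qquad \rho(v)=\|v\|_x^2/v_0^2,\qquad Q_t=\operatorname{diag}(-t,x_1,\ldots,x_N).$$

In this setting, $G$ denotes a standard Gaussian matrix with rows $0,\ldots,N$ and $p'$ columns. Let $\mathcal E_S$ be the minimum of $\rho(G\omega)$ over unit vectors $\omega$ supported on $S$. Write $\mathcal E(s,x)=\min_{|S|=s}\mathcal E_S$ and $P_s(\epsilon;x)=\operatorname{pr}(\mathcal E_S\le\epsilon)$ for $|S|=s$.

We shall use the Schur complement identity. If a symmetric invertible matrix $A$ is positive definite on a subspace $\mathcal V$, and $O$ is an orthonormal basis of $\mathcal V^\perp$, then

$$\min_{z\in\mathcal V}(u-z)^TA(u-z)=u^TO(O^TA^{-1}O)^{-1}O^Tu. \tag{4}$$

**Lemma 2** *Let $\mathcal V\subset\mathbb R^{n-1}$ have dimension $j\le q$, let $u\notin\mathcal V$, and let $1\le s\le k$. With $G$ as in (2), define $\hat\epsilon$ by*

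$$\min_{z\in\mathcal V,\ \|\gamma\|_0\le s}\|u-z-G\gamma\|_X^2=\min_{z\in\mathcal V}R(\hat\epsilon,u-z).$$

*For every $\epsilon>0$, there is a $(j+1)$-close $x$ such that $\operatorname{pr}(\hat\epsilon\le\epsilon)=\operatorname{pr}\{\mathcal E(s,x)\le\epsilon\}$.*

*Proof* Put $A=\{O^T\operatorname{diag}(1/X_l)O\}^{-1}$. Its eigenvalues are $j$-close by Cauchy interlacing. Rename $O^Tu$ and $O^TG$ as $u$ and $G$. By (4), the two sides become

$$\min_{\|\gamma\|_0\le s}(u-G\gamma)^TA(u-G\gamma)\qquad\text{and}\qquad u^T(A^{-1}+1/\hat\epsilon)^{-1}u,$$

where scalars stand for multiples of the identity. The second expression increases strictly from $0$ to $u^TAu$, so $\hat\epsilon$ is well defined.

Put $d=u^TA(A+\epsilon)^{-1}Au$. Optimizing the scale of $\gamma$ shows that $\hat\epsilon\le\epsilon$ exactly when some nonzero $v=G\gamma$, $\|\gamma\|_0\le s$, satisfies

$$v^T(A-Auu^TA/d)v\le0.$$

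This matrix has the eigenvalue $-\epsilon$, with eigenvector $(A+\epsilon)^{-1}Au$. Its other eigenvalues interlace those of $A$. Rotation invariance of $G$ completes the proof. □

Define

$$H(t)=\sum_{l<n}\log(1+X_l/t)+k\log t,\qquad \mathcal I(\epsilon)=\tfrac12\Big\{H(\epsilon)-\min_{1\le t\le n^2}H(t)\Big\}.$$

The minimum lies between $0$ and $H(n/k)=o(n)$.

**Lemma 3** *Let $x$ be $j$-close, with $1\le j\le k+1$, and let $\max(1,k-j)\le s\le k$.*

*(a) Uniformly in $j,s,x$ and bounded $\epsilon>0$,*

$$\log P_s(\epsilon;x)=-\mathcal I(\epsilon)+O\{j\log(n/\epsilon)\}.$$

*(b) Let $\omega$ attain $\mathcal E_S$, with a random sign. Put $v=G\omega$, $Q=Q_{\rho(v)}$ and $\nu=Qv/\|Qv\|$. Then $\omega$, $\|v\|$ and $v/\|v\|$ are independent, $\omega$ is uniform on its sphere, and $\|v\|^2\sim\chi^2_{N-s+2}$. Given $(\omega,v)$, the matrix $G'=G_S-v\omega^T$ has a density of $L^2$ norm at most $s$ with respect to the standard Gaussian law on $\{G'\omega=0,\ \nu^TG'=0\}$.*

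*Proof* On $\{v_0\ne0\}$, the tangent field $\omega\mapsto G_S^TQ_{\rho(v)}v$, where $v=G_S\omega$, vanishes only at the two minimizers. Its derivative there is $G_S^TQG_S$ on $\omega^\perp$. For fixed $\omega$ and given $v$, the field is centered Gaussian on $\omega^\perp$ with variance $\|Qv\|^2$ in each direction.

The Kac–Rice formula (the co-area formula on the zero set; see Azaïs and Wschebor 2009, Chap. 6) therefore shows that the law of $(\omega,v,G')$ is proportional to

$$\|Qv\|^{1-s}e^{-\|v\|^2/2}\det(G'^TQG'|_{\omega^\perp})\,d\omega\,dv\,\Gamma(dG'), \tag{5}$$

where $\Gamma$ is the Gaussian law in (b).

The compression of $Q$ to $\nu^\perp$ annihilates $v$, and its other eigenvalues satisfy $x_l\le\mu_l\le x_{l+1}$. By the Cauchy–Binet formula, the determinant is a nonnegative combination of squared Gaussian determinants of order $s-1$. Each has $L^2$ norm $\{s(s+1)/2\}^{1/2}\le s$ times its mean. The mean $D(v)$ of the combination is $(s-1)!$ times the elementary symmetric polynomial of degree $s-1$ in the $\mu_l$. It depends only on $v/\|v\|$, so (b) follows. By interlacing, $D(v)$ varies by a factor of at most $x_N/x_1\le\tau n^3$.

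For (a), change variables to $t=\rho(v)$ and $z_l=v_l(1+x_l/t)^{1/2}$, $l\ge1$. Then

$$\|v\|=\|z\|,\qquad \|Qv\|^2=t\|z\|_x^2,\qquad |dv_0|=\frac{|v_0|\,dt}{2t},\qquad v_0^2=\sum_l\frac{x_lz_l^2}{x_l+t}=n^{O(1)}\frac{\|z\|^2}{1+t}. \tag{6}$$

Up to a factor $n^{O(1)}$, the density of $\log\mathcal E_S$ at $\log t$ is thus proportional to $e^{-\phi(t)/2}$, where

$$\phi(t)=\sum_l\log(1+x_l/t)+(s-1)\log t+\log(1+t).$$

As a function of $\log t$, $\phi$ is convex with slope at most $n$ in absolute value. For large $n$, the slope is at most $-1$ for bounded $t$ and at least $1/2$ for $t\ge n^2$. Integrating and normalizing gives

$$-2\log P_s(\epsilon;x)=\phi(\epsilon)-\min_{1\le t\le n^2}\phi(t)+O(\log n).$$

Closeness gives $|\phi-H|=O\{j\log(n/\epsilon)\}$ on $[\epsilon\wedge1,n^2]$, which proves (a). □

**Lemma 4** *If $\kappa_n\to\kappa<\infty$, $k-q\le s\le k$ and $x$ is $1$-close, then $\mathcal E(s,x)\to\epsilon_\kappa$ in probability.*

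*Proof* We have $\log\binom{p'}s=n\kappa+o(n)$ and $2\mathcal I(\epsilon)/n\to E\log(1+X/\epsilon)$. Lemma 3(a) and a union bound give the lower bound. For the upper bound we combine a second moment with concentration, as in Frieze (1990).

Fix $\epsilon>\epsilon_\kappa$ and a small $\eta>0$. Put $u_l=x_l/(x_l+\epsilon)$ and $\bar u=\sum_lu_l\asymp n$. Tilt the law of $v=s^{-1/2}\sum_{i\in S}G_i$ so that its coordinates are independent, with $v_0\sim N(\bar u^{1/2},1)$ and $v_l\sim N(0,1-u_l)$. Keep the law of $G_S$ given $v$ unchanged.

For $T\subset S$ with $a=|T|/s$, let $f_T$ be the likelihood ratio of $G_T$. It depends only on $\sum_{i\in T}G_i$. Under the tilted law, with independent standard normal $\xi_l$,

$$\log f_T\overset d=-\tfrac12\sum_l\log(1-au_l)+(a\bar u)^{1/2}\xi_0-\tfrac a2\sum_lu_l(\xi_l^2-1).$$

The first term is convex in $a$, vanishes at $0$, and is eventually below $n\kappa$ at $1$. Let $\mathcal A_S$ be the event that

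$$f_T\le e^{an\kappa+\eta n}\ \text{ for all }T\subset S,\qquad v_0^2\ge(1-\eta)\bar u,\qquad \|v\|_x^2\le(1+\eta)\epsilon\bar u.$$

Its tilted probability tends to one, by Bernstein's inequality and $2^s=e^{o(n)}$.

Thus $U=\sum_Sf_S\mathbf 1(\mathcal A_S)$ has mean $\{1-o(1)\}\binom{p'}s$. Conditioning on the shared columns shows that a pair with overlap $j$ contributes at most $e^{n\kappa j/s+\eta n}$ to $EU^2$. The fraction of such pairs is at most $\binom sj(s/p')^j$. Hence $\operatorname{pr}(U>0)\ge(EU)^2/EU^2\ge e^{-2\eta n}$ for large $n$.

By Gaussian isoperimetry, with probability tending to one $G$ is within Frobenius distance $3(\eta n)^{1/2}$ of a matrix with $U>0$. Then $\mathcal E(s,x)\le\epsilon+O(\eta^{1/2})$. Let $\eta\downarrow0$ and $\epsilon\downarrow\epsilon_\kappa$. □

**Proof of Theorem 1** For $s\in\{k-q,k\}$, put $\ell_s(\alpha)=\max_{\|\gamma\|_0\le s}L_n(\alpha,\gamma)$. For fixed $\alpha$, Lemmas 2 and 4 give $2n\ell_s(\alpha)=\|y\|_X^2-R(\hat\epsilon,y-\mathbf W\alpha)$ with $\hat\epsilon\to\epsilon_\kappa$ in probability. By (3), the convergence of $K_n$ and $B_n$, and monotonicity of $R$ in $\epsilon$,

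$$\ell_s(\alpha)\to\ell(\alpha)=\tfrac12E\frac{\delta}{X+\epsilon_\kappa}+\alpha^T\Big(\int rK\Big)\alpha^*-\tfrac12\alpha^T\Big(\int r^2K\Big)\alpha$$

in probability.

To make this uniform, let $\Pi_S$ be the projection on the span of $G_S$ in the norm $\|\cdot\|_X$. Then $\ell_s(\alpha)-L_n(\alpha,0)$ is the value at $t=1$ of

$$(t,\alpha)\mapsto(2n)^{-1}\max_{|S|=s}\|\Pi_S(ty-\mathbf W\alpha)\|_X^2.$$

This function is convex and homogeneous of degree two, and it converges for $t\ne0$. Convex functions converging on a dense set converge uniformly on compact sets (Rockafellar 1970, Theorem 10.8, applied along almost surely convergent subsequences). Therefore

$$\sup_\alpha|\ell_s(\alpha)-\ell(\alpha)|/(1+\|\alpha\|^2)=o_p(1).$$

The vector $\hat\beta_{M_0}$ maximizes a function lying between $\ell_{k-q}$ and $\ell_k$. It thus converges to the maximizer $\alpha(\kappa)$ of the strictly concave quadratic $\ell$. □

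From now on, write $\kappa=\kappa_n$ and assume that $\kappa\to\infty$ and $L/\log n\to\infty$. Then $\kappa\sim kL/n=o(L)$. Define $\epsilon_n\in(0,1)$ by $\mathcal I(\epsilon_n)=\log\binom{p'}k$, so that

$$\Big(1-\frac{k+1}n\Big)\log\frac1{\epsilon_n}=2\kappa-E\log X+o(1). \tag{7}$$

For $J\subset M_0$, apply Lemma 2 with $u=y$, $\mathcal V=\operatorname{span}(\mathbf W_J)$ and $s=k-|J|$. Denote the minimum by $F_J$ and the corresponding $\hat\epsilon$ by $\hat\epsilon_J$. By (2), the set $\hat M\cap M_0$ minimizes $F_J$. The next lemma gives the price of surrendering a noise feature.

**Lemma 5** *For every fixed $\eta>0$,*

$$\frac n2\log\frac{\hat\epsilon_J}{\epsilon_n}=|J|L+o_p(L)+O_p\{ke^{-(1-\eta)\kappa}\}.$$

*Proof* By Lemma 2, it suffices to treat $\mathcal E(s,x)$ for arbitrary $(|J|+1)$-close $x$. The slope $-d\mathcal I/d\log\epsilon$ never exceeds $n/2$, and it is $\{1+o(1)\}n/2$ when $\epsilon\to0$. Also $\log(n/\epsilon_n)=o(L)$. For $\epsilon=\epsilon_ne^{2w/n}$ with $w=o(n)$, Lemma 3(a) therefore gives

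$$\mu:=\binom{p'}sP_s=\exp[\{1+o(1)\}w-|J|L+o(L)],\qquad P_s=P_s(\epsilon;x).$$

A union bound proves the lower estimate.

For the upper estimate, fix $\eta\in(0,1/4)$ and put $h=e^{-(1-2\eta)\kappa}$ and $w=(|J|+\eta)L+4kh$. Then $\mu e^{-3kh}\to\infty$ and $\epsilon=e^{-(2+o(1))\kappa}$. As $\eta$ is arbitrary, it suffices to prove that $\operatorname{pr}\{\mathcal E(s,x)\le\epsilon\}\to1$.

*Step 1: a weight on the coefficients.* Let $g_i$, $i\in S$, be independent standard normal variables conditioned on $h\le|g_i|\le\{2(1-2\eta)\kappa\}^{1/2}$. Each condition has probability at least $1-2h$. Thus the density $\psi$ of $g/\|g\|$ with respect to the uniform law is even and at most $e^{3kh}$.

For $T\subset S$ with $1\le j=|T|<s$, put $a=\|\omega_T\|^2$. Let $\psi_T$ be the conditional mean of $\psi(\omega)$ given $\omega_T$ under the uniform law. It is the ratio of the densities of $\omega_T/(1-a)^{1/2}=g_T/\|g_{S\setminus T}\|$ with and without the conditioning. The first density is at most $(2k\kappa)^{j/2}$, as one sees by fixing $g_{S\setminus T}$. The second equals

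$$\frac{\Gamma(s/2)}{\pi^{j/2}\,\Gamma\{(s-j)/2\}}(1-a)^{s/2}\ge\pi^{-j}(1-a)^{k/2}.$$

Consequently,

$$\psi_T\le e^{O(j\log n)}(1-a)^{-k/2}. \tag{8}$$

*Step 2: typical solutions.* Fix $S$ and use the notation of Lemma 3(b). Let $\operatorname{pr}^*$ have density $\psi(\omega)\mathbf 1(\mathcal E_S\le\epsilon)/P_s$. Put $s_0=c_0n/L$ for a small constant $c_0>0$. Let $\Pi$ project on the coordinates $l\ge1$ with $x_l\ge\epsilon^{1/2}$; its rank is $n-o(n)$. For some constants $c_1,c_2>0$, the following hold with $\operatorname{pr}^*$-probability tending to one:

1. $\|v\|^2=\{1+o(1)\}n$, $\sum_i\omega_i^4\le5/k$, and $h^2/(2k)\le\omega_i^2\le(2-3\eta)L/n$ for $i\in S$.
2. $1-a\ge c_1\kappa^{-5}$ whenever $|S\setminus T|\ge s_0$.
3. $G_{0i}^2\le(2-2\eta)L$ for $i\in S$, and $|\nu^TG_i|\le2L^{1/2}$ for $i\notin S$.
4. $\|\Pi Gd\|^2\ge\{1-o(1)\}n\|d\|^2$ for all $d\perp\omega$ supported on $S$.
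5. $\|Gd\|_x^2\ge c_1n\|d\|^2$ and $\|Gd\|^2\le c_2n\|d\|^2$ for all $d\perp\omega$ with fewer than $s_0$ nonzero entries outside $S$.

Indeed, under $\operatorname{pr}^*$ we may write $\omega=g/\|g\|$, and property 1 follows from the law of large numbers. By Markov's inequality, fewer than $s_0/2\asymp k/\kappa$ of the $|g_i|$ are below $\kappa^{-2}$, which gives property 2.

For the rest, Lemma 3(b) and the Cauchy–Schwarz inequality allow us to treat $G'$ as Gaussian, provided the failure probabilities are $o(n^{-2})$. Property 3 follows from normal tail bounds, $G_{0i}=v_0\omega_i+G'_{0i}$ and $\log n=o(L)$.

For properties 4 and 5, recall that the singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $n_2^{1/2}+t$ of $n_1^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). For the lower bounds, project $Gd$ on the intersection of $\nu^\perp$ with the range of $\Pi$, or with the coordinates $l\ge n/2$, respectively. For the upper bound, project on $\nu^\perp$ and use property 3 along $\nu$. A union bound over at most $p^{s_0}=e^{c_0n}$ supports is affordable when $c_0$ is small.

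*Step 3: nearby sets are worse.* Assume properties 1–5. Let $|S'|=s$ and $1\le i=|S\setminus S'|<s_0$. Write a nonzero vector supported on $S'$ as $\gamma=t\omega+d$ with $d\perp\omega$. Since $\gamma$ vanishes on $S\setminus S'$, we have $d\ne0$ and $\|d\|\ge|t|h\{i/(2k)\}^{1/2}$. Now

$$(G\gamma)^TQG\gamma=2t\|Qv\|\nu^TGd+(Gd)^TQGd.$$

Here $\|Qv\|^2\le\epsilon\tau\|v\|^2$ by (6), and $|\nu^TGd|\le2(iL)^{1/2}\|d\|$ because $\nu^TG_S=0$. The first term is therefore $O\{n(\epsilon\kappa)^{1/2}/h\}\|d\|^2=o(n)\|d\|^2$. The second is at least $(c_1-c_2\epsilon)n\|d\|^2$. Hence

$$\mathcal E_{S'}>\mathcal E_S\qquad\text{whenever }1\le|S\setminus S'|<s_0. \tag{9}$$

*Step 4: partial solutions are hard to extend.* Still assume properties 1–5. Let $T\subset S$ with $1\le j=|T|\le s-s_0$, and put

$$\vartheta=\frac{(2-\eta)jL}{n(1-a)}=O(\kappa^6),\qquad \epsilon'=(1+\vartheta)\epsilon=o(\epsilon^{1/2}).$$

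A unit vector $\gamma=t\omega+d$ supported on $T$ has $\|d\|^2\ge1-a$, and $\|\Pi v\|^2\le\epsilon^{1/2}\|v\|^2$. Thus $z=G\gamma$ satisfies $\|\Pi z\|^2\ge\{1-o(1)\}n(1-a)$ and $z_0^2\le(2-2\eta)jL$. It follows that

$$\sum_l\frac{x_lz_l^2}{x_l+\epsilon'}>\frac{z_0^2}\vartheta.$$

This says that $B=(Q_\epsilon^{-1}+1/\epsilon')^{-1}$ is positive definite on $\mathcal V=\operatorname{span}(G_T)$. So is $Q_\epsilon$, since $Q_\epsilon\succeq B$.

As $B$ has a negative eigenvalue, (4) shows that $O^TQ_\epsilon^{-1}O+1/\epsilon'$ has one too. Hence $Q'=(O^TQ_\epsilon^{-1}O)^{-1}$ has an eigenvalue in $(-\epsilon',0)$. By interlacing, its other eigenvalues form a $(j+|J|+1)$-close sequence $x'$. Again by (4), $\mathcal E_S\le\epsilon$ exactly when $Q'$ is not positive definite on the span of $O^TG_{S\setminus T}$. Under the original law, Lemma 3(a) now gives

$$\operatorname{pr}(\mathcal E_S\le\epsilon\mid G_T)\le P_{s-j}(\epsilon';x')\le P_s(1+\vartheta)^{n/2}e^{o(jL)}.$$

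If $a\le\eta/4$, then $n\vartheta/2\le(1-\eta/4)jL$ and $-k\log(1-a)\le4kjL/n=o(jL)$. If $a>\eta/4$, then $j\ge\eta^2k/80$, because $a^2\le j\sum_i\omega_i^4$. In that case both $n\log(1+\vartheta)$ and $-k\log(1-a)$ are $O(n\log\kappa)=o(jL)$. With (8), we obtain for all these $T$

$$\operatorname{pr}(\mathcal E_S\le\epsilon\mid G_T)\le P_s\,p^{(1-\eta/5)j},\qquad \psi_T\le p^{\eta j/10}. \tag{10}$$

*Step 5: the second moment.* Let $U_S$ equal $\psi(\omega)$ if $\mathcal E_S\le\epsilon$ and (10) holds for all these $T$, and zero otherwise. It depends only on $G_S$. Let $U$ be the sum of $U_S$ over the sets that also satisfy (9). Steps 2–4 give $EU=\{1-o(1)\}\mu$.

Mixing the columns in $S\setminus T$ by a uniform random orthogonal matrix preserves $G_T$, $\mathcal E_S$ and $\omega_T$, and makes the direction of $\omega_{S\setminus T}$ uniform. After dropping the restrictions for sets other than $T$, we may therefore replace $\psi$ by $\psi_T$. This gives $E(U_S\mid G_T)\le P_s\,p^{(1-\eta/10)j}$.

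By conditional independence, a pair with overlap $0\le j\le s-s_0$ contributes at most $P_s^2p^{(1-\eta/10)j}$ to $EU^2$. Distinct sets with larger overlap cannot both satisfy (9). Hence

$$EU^2\le e^{3kh}\mu+\mu^2\sum_{j\ge0}\Big(\frac{k^2p^{1-\eta/10}}{p'}\Big)^j=\{1+o(1)\}\mu^2.$$

Thus $\operatorname{pr}(U>0)\to1$. □

Lemma 5 implies $\hat\epsilon_J/\epsilon_n\to1$ in probability. Write $D_n=D_n(\epsilon_n)$ and $\Lambda_n=-\log(\epsilon_n+1/n)$. Minimizing (3) over vectors supported on $J$, and using Lemma 1 and the mean value theorem, we get

$$F_J-F_\emptyset=\{1+o_p(1)\}D_n(\hat\epsilon_J-\hat\epsilon_\emptyset)-n\epsilon_n\Lambda_n^2\{\sigma_J^2+o_p(1)\}. \tag{11}$$

For any fixed $\eta'>0$, put $\Delta_n=ke^{-(1-\eta')\kappa}/L$. Lemma 5 turns (11) into

$$\frac{n(F_J-F_\emptyset)}{2\epsilon_nD_nL}=|J|-\Theta_n\sigma_J^2+o_p(1+\Theta_n)+O_p(\Delta_n),\qquad \Theta_n=\frac{n^2\Lambda_n^2}{2LD_n}. \tag{12}$$

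By Lemma 1,

$$\Theta_n=O_p\{(1+n\epsilon_n)\Lambda_n^2/L\}. \tag{13}$$

Suppose that $\Delta_n=o_p(1+\Theta_n)$ and that $\Theta_n\to\Theta\in[0,\infty]$ in distribution, with $\mathrm{TP}$ almost surely continuous at $\Theta$. Then (12) gives $|\hat M\cap M_0|\to\mathrm{TP}(\Theta)$ in distribution.

**Proof of Theorem 2** We begin with (ii). For small $\eta'$ we have $\Delta_n\to0$. If $c=\infty$, then (7), (13) and $n/L\le k\le e^\kappa$ give $\Theta_n=o_p(1)$. If $c<\infty$, then $\log k\sim\log n$, so $n\epsilon_n\to0$ and $\Lambda_n\sim\log n$. Lemma 1 gives $\Theta_n\to\chi_1^2/(\pi c\bar\lambda^2)$ in distribution. This proves (ii).

For (i), we compare the $\hat\epsilon_J$ by concentration. On a common Gaussian matrix, define

$$\mathcal E^-=\mathcal E(k,x^-),\quad x^-=(X_1,\ldots,X_{n-2-q});\qquad \mathcal E^+=\mathcal E(k-q,x^+),\quad x^+=(X_1,\ldots,X_{n-1}).$$

Given $\mathcal D$, every $\hat\epsilon_J$ lies stochastically between these variables, by Lemma 2. Let $\bar\epsilon$ be a conditional median of $\mathcal E^-$; it tends to zero. The function

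$$f(G)=\min_{\|\omega\|=1,\ \|\omega\|_0\le k}\{\|G\omega\|_{x^-}-\bar\epsilon^{1/2}|(G\omega)_0|\}$$

has median zero and a bounded Lipschitz constant. Gaussian concentration gives $f(G)=O_p(1)$.

There are $n'=n-o(n)$ rows with $x_l^-\ge1/\kappa$. The smallest singular value of an $n'\times k$ standard Gaussian matrix is below $tn^{1/2}$ with probability at most $(c_3t)^{n'-k+1}$, for a constant $c_3$ (Chen and Dongarra 2005, Lemma 4.1). A union bound over $e^{(1+o(1))n\kappa}$ supports shows that, with probability tending to one,

$$\|G\omega\|_{x^-}\ge n^{1/2}e^{-(1+o(1))\kappa}\qquad\text{for all }k\text{-sparse unit }\omega. \tag{14}$$

Take a minimizer of $f$ and delete the $q$ smallest in absolute value of its $k$ coordinates. Since all columns have norm $O_p(n^{1/2})$ uniformly, this changes $G\omega$ by $O_p\{(n/k)^{1/2}\}$. The last $q+1$ rows are independent of the resulting vector and contribute $O_p(1)$. Together with $f(G)=O_p(1)$ and (14), this yields

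$$\bar\epsilon\{1-O_p(\zeta)\}\le\mathcal E^-\le\mathcal E^+\le\bar\epsilon\{1+O_p(\zeta)\},\qquad \zeta=k^{-1/2}e^{(1+o(1))\kappa}\to0.$$

Hence $\hat\epsilon_J-\hat\epsilon_\emptyset=O_p(\epsilon_n\zeta)$. Here $n\epsilon_n\to\infty$, so by Lemma 1 the first term of (11) is $O_p(n\zeta)$. It is negligible against the second, because $\zeta/\epsilon_n=k^{-1/2}e^{(3+o(1))\kappa}\to0$. Thus $M_0$ is the unique minimizer of $F_J$ with probability tending to one. □

**Proof of Theorem 3** By passing to subsequences, we may consider two cases.

If $\kappa\ge\frac13\log n$, then $n\epsilon_n\le n^{1/3+o(1)}$ by (7). Since $m>1/3$, we have $\theta_n\to0$, and $\Theta_n=o_p(1)$ by (13). Moreover, $\Delta_n=\kappa n^{1-2m+o(1)}e^{-(1-\eta')\kappa}\to0$ for small $\eta'$.

If $\kappa\le\frac13\log n$, then $k\kappa=o(n)$, and (7) gives $\epsilon_n\sim\exp(E\log X-2\kappa)$. In particular, $n\epsilon_n\to\infty$ and $\Lambda_n\sim2\kappa$. By Lemma 1 and $n/L\sim k/\kappa$,

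$$\Theta_n=\{1+o_p(1)\}\frac{n\epsilon_n\Lambda_n^2}{2\bar\lambda L}=\{1+o_p(1)\}\theta_n.$$

Also, $\Delta_n/\theta_n=O\{e^{(1+\eta')\kappa}/L\}\to0$ when $(1+\eta')/3<m$.

In both cases $\Theta_n\to\theta$ in probability and $\Delta_n=o_p(1+\Theta_n)$. The theorem follows from (12). □

## References

Azaïs, J.-M., Wschebor, M. (2009). *Level sets and extrema of random processes and fields*. Hoboken: Wiley.

Chen, X., Liu, Y., Wang, Q. (2019). Joint feature screening for ultra-high-dimensional sparse additive hazards model by the sparsity-restricted pseudo-score estimator. *Annals of the Institute of Statistical Mathematics*, *71*, 1007–1031.

Chen, Z., Dongarra, J. (2005). Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications*, *27*, 603–620.

Coolen, A., Barrett, J., Paga, P., Perez-Vicente, C. (2017). Replica analysis of overfitting in regression models for time-to-event data. *Journal of Physics A*, *50*, 375001.

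Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). Amsterdam: North-Holland.

Dereziński, M., Liang, F., Liao, Z., Mahoney, M. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, *70*, 849–911.

Frieze, A. (1990). On the independence number of random graphs. *Discrete Mathematics*, *81*, 171–175.

Gamarnik, D., Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *The Annals of Statistics*, *50*, 880–903.

Gorst-Rasmussen, A., Scheike, T. (2013). Independent screening for single-index hazard rate models with ultrahigh dimensional features. *Journal of the Royal Statistical Society, Series B*, *75*, 217–245.

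Guo, Y., Zhu, Z., Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Lin, D., Ying, Z. (1994). Semiparametric analysis of the additive risk model. *Biometrika*, *81*, 61–71.

Lin, W., Lv, J. (2013). High-dimensional sparse additive hazards regression. *Journal of the American Statistical Association*, *108*, 247–264.

Rockafellar, R. (1970). *Convex analysis*. Princeton: Princeton University Press.

Sur, P., Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, *116*, 14516–14525.

Venkataramanan, R., Tatikonda, S. (2017). The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Transactions on Information Theory*, *63*, 5228–5243.

Xiong, S. (2014). Better subset regression. *Biometrika*, *101*, 71–84.

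Xu, C., Chen, J. (2014). The sparse MLE for ultra-high-dimensional feature screening. *Journal of the American Statistical Association*, *109*, 1257–1269.

Zheng, Z., Zhang, J., Li, Y. (2022). $L_0$-regularized learning for high-dimensional additive hazards regression. *INFORMS Journal on Computing*. https://doi.org/10.1287/ijoc.2022.1208.
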